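# The non-Hermitian Anderson transition in power-law random banded matrices: the critical line at strong disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Tomasi and Khaymovich predicted that a random gain-loss potential of strength $W$ moves the Anderson transition of power-law random banded matrices from the decay exponent $\alpha=d$ to a value $\alpha_c(W)\in[d/2,d]$. We prove that both phases occur at large fixed $W$, in every dimension $d$, and locate their boundary to leading order:
$$\alpha_c(W)=\frac d2+\frac{c_*+o(1)}{W},\qquad W\to\infty,$$
with an explicit $c_*$. The potential is uniform on a square, and the Hermitian hopping is box-distributed or Gaussian. For the original one-dimensional model $c_*=\sqrt{\pi/(6e)}$, which replaces the predicted $1/W^2$ law. Above the line, the spectral projections decay in mean square as $|x-y|^{-2\alpha}$, up to a logarithm. Below it, with $\alpha-d/2$ of order $1/W$, all bulk eigenvectors spread over a power of the volume, and for Gaussian hopping they are completely delocalized. The constant comes from an exact summation of chains of resonances.

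*Introduction* – In the power-law random banded matrix (PLRBM) ensemble, the hopping between two sites is random and of size $|x-y|^{-\alpha}$ [1]. For a real potential, Levitov's resonance counting places the Anderson transition (AT) at $\alpha=d$, whatever the disorder strength [2].

A complex potential spreads the levels over a plane and makes resonances rarer. De Tomasi and Khaymovich [3] argued that this permits power-law localization at $\alpha<d$, and that level attraction can still destroy it. Their criterion for the AT compares the mean number of "bad" resonances with a constant fitted to numerics. In $d=1$ it gives $\alpha_c-1/2\propto W^{-2}$.

The closest rigorous results concern other regimes. For self-adjoint power-law models, strong-disorder localization is proved for summable hopping [4,5]. Lower bounds on localization lengths are known when the bandwidth grows as a power of the volume [6], and delocalization is known in part of the ultrametric ensemble [7]. Without Hermiticity, Han [8] established the transition of one-dimensional Gaussian block band matrices at bandwidth $\sqrt N$. The mean-field Rosenzweig–Porter model is studied in [9]. To our knowledge, neither phase of the model of [3] had been established for $d/2<\alpha<d$.

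Here we establish both phases with parameters that do not depend on the volume. The two regions meet, to leading order, as $W\to\infty$. The relevant quantity turns out to be larger than the number of resonances: a bond of variance $S$, in units of $W^2$, contributes $S\log(1/S)$ instead of $S$. Summed over the lattice, this is of order $W^{-2}(2\alpha-d)^{-2}$, which explains the $1/W$ law. To find the constant, we sum chains of arbitrary length.

*Model & Methods* – Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $N=L^d$, and let $|x|$ be the periodic Euclidean distance. Fix $d\ge1$, $b\ge0$ and $\sigma>0$, and set
$$H_{xx}=Wv_x,\qquad H_{xy}=\frac{\sigma\,\xi_{xy}}{(|x-y|^2+b^2)^{\alpha/2}}\quad(x\ne y).\tag{1}$$
The $v_x$ are uniform on the square $\mathsf D=\{|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\le1\}$. The $\xi_{xy}=\overline{\xi_{yx}}$ have variance one. They are either all standard complex Gaussian or all uniform on a multiple of $\mathsf D$. Apart from this symmetry, all variables are independent. The box case with $\sigma^2=1/3$ is the model of [3], with periodic boundary conditions and no diagonal hopping term.

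Let $\Omega_d$ be the volume of the unit ball. We use the parameters
$$\varepsilon=\frac{\sigma\sqrt{\pi\Omega_d}}{2W},\qquad 2\alpha=d(1+a\varepsilon),\qquad \varrho=\frac\pi4 .$$
Write $H/W=V+J$ with $V=\mathrm{diag}(v_x)$. Then $\mathbb E|J_{xy}|^2=S_{x-y}$, where $S_0=0$ and otherwise
$$S_x=\frac{\varepsilon^2}{\varrho\,\Omega_d}(|x|^2+b^2)^{-\alpha}.$$
We call $s(x)=\varepsilon d\log|x|$ the *scale* of $x$. Comparison with an integral gives the weak convergence
$$\frac\varrho\varepsilon\sum_{x\ne0}S_x\,\delta_{s(x)}\longrightarrow e^{-as}\,ds\qquad(\varepsilon\to0,\ \varepsilon\log N\to\infty).\tag{2}$$
On any torus the left side is dominated by its $\mathbb Z^d$ version, whose mass on $[s,\infty)$ is at most $Ce^{-as}$. Also $\|S\|_1\le C\varepsilon$ and $\|S\|_2^2\le C\varepsilon^4$. These statements are uniform for $a$ in compact subsets of $(0,\infty)$.

We work with the Hermitization [10] of $M=V+J-z$:
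$$\mathcal R=\begin{pmatrix}p&\mathrm iM\\ \mathrm iM^*&q\end{pmatrix}^{-1}=\begin{pmatrix}P&-\mathrm iB^*\\-\mathrm iB&Q\end{pmatrix}.\tag{3}$$
Here $p,q$ are positive diagonal matrices, and $P,Q$ are positive definite. For $p=q=\omega$,
$$P=\omega(MM^*+\omega^2)^{-1},\qquad Q=\omega(M^*M+\omega^2)^{-1},\qquad B=M^*(MM^*+\omega^2)^{-1}.$$

As in Anderson's locator expansion [11], we remove sites one at a time along a self-avoiding path. The new step is to record the effect of each removed site in $p$ and $q$. This retains the constraints between all pairs of sites on the path, and it gives matching upper and lower bounds. Logarithmic weights also occur on the Bethe lattice at large connectivity [12], but there only consecutive sites constrain each other.

*Phase diagram* – Define
$$c_*=\frac{d\sigma}{2}\sqrt{\frac{\pi\Omega_d}{e}} .\tag{4}$$
The line $\alpha=d/2+c_*/W$ corresponds to $a=a_c:=2/\sqrt e$.

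The eigenvalues of $H$ are almost surely simple, since the discriminant is a nonzero polynomial in the $v_x$. Let $\Pi_\lambda$ denote the spectral projections.

**Theorem 1 (localization).** *For every $c_1>c_*$ there is $W_0$ with the following property. If $W\ge W_0$ and $\alpha\ge d/2+c_1/W$, there is $C=C(W,\alpha)$ such that, for all $L$, all $x,y\in\Lambda$ and all bounded open $A\subset\mathbb C$,*
$$\mathbb E\sum_{\lambda\in A}|\Pi_\lambda(x,y)|^2\le C\,|A|\,\frac{\log(2+|x-y|)}{(1+|x-y|)^{2\alpha}}.\tag{5}$$
*Consequently, for each $\delta>0$ there is a radius $R$, independent of $L$, such that all but an expected fraction $\delta$ of the unit right (or left) eigenvectors have mass at least $1-\delta$ in some ball of radius $R$.*

An event holds *with overwhelming probability* if, for each $D$, its probability is at least $1-N^{-D}$ once $L$ is large, all other parameters being fixed.

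**Theorem 2 (delocalization).** *For $0<c_1<c_2<c_*$ and $0<r<1/2$ there is $W_0$ with the following property. Fix $W\ge W_0$ and $\alpha$ with $c_1/W\le\alpha-d/2\le c_2/W$. With overwhelming probability, every unit right or left eigenvector $\psi$ with eigenvalue in $(1-r)W\mathsf D$ satisfies*
$$\|\psi\|_\infty^2\le N^{-1/8}.\tag{6}$$
*For Gaussian hopping and any fixed $\delta>0$, the same holds with*
$$\|\psi\|_\infty^2\le N^{-1+\delta}.\tag{7}$$
*The expected fraction of eigenvalues outside $(1-r)W\mathsf D$ is at most $5r$.*

Thus every $\alpha>d/2$ is localized at sufficiently strong disorder. For $\alpha$ close to $d/2$, increasing $W$ alone drives the AT, at $W=(c_*+o(1))/(\alpha-d/2)$. In the Gaussian case, (7) gives the fractal dimensions $D_q=1$ for $q>1$.

For the one-dimensional model of [3], Eq. (4) gives $\alpha_c-1/2\approx0.439/W$. The leading term of the criterion in [3] gives about $1.4/W^2$. These curves cross near $W=3$, so simulations at moderate disorder would hardly distinguish them.

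*Chains of resonances* – Averaging over the potential at one site produces a logarithm. We write it as the length of an interval of *heights* $t$. The height resembles the noncompact field of chiral and hyperbolic sigma models [13]. Two sites $x,y$ on one path must have heights within about $\log(1/S_{x-y})$ of each other. On the logarithmic scale, their distance is the longest step between them. The appendices reduce both theorems to the resulting counting problem, which we now solve.

An $n$-step *chain* consists of steps $s_1,\dots,s_n>0$ and heights $t_0,\dots,t_n\in\mathbb R$ such that
$$|t_i-t_j|\le s_{ij}:=\max(s_{i+1},\dots,s_j)\qquad(i<j).\tag{8}$$
Chains carry the measure $\prod e^{-as_i}ds_i\prod dt_i$. The *range* of a chain is $\max t_i-\min t_i$. For $K,u\in(0,\infty]$, consider chains with all steps below $K$, and define:

- $\mathcal T_K(u)$, the mass of those with all heights in $[0,u]$, summed over $n\ge0$;
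- $O_n(K,u)$, the mass of those with $n$ steps and range at most $u$, with $t_0=0$ fixed. Here $O_0=1$.

Integrating over a common shift of the heights gives
$$\mathcal T_K(u)=\int_0^u\sum_nO_n(K,u')\,du'.\tag{9}$$

**Lemma 1.** *(i) If $a>a_c$, then $\sum_nO_n(\infty,\infty)<\infty$.*

*(ii) If $0<a<a_c$, there are finite $u>0$ and $K>10u$ such that $\sum_nO_n(K,u)<\infty$ and $\mathcal T_K(u)\,e^{-aK}/a>10$.*

*Proof.* Put $T(s)=\mathcal T_s(s)$ and $O(s)=\sum_nO_n(s,\infty)$. The identities below are first read term by term in the number of steps.

A chain with steps below $s$ has range at most $s$. Hence $\mathcal T_s(u)=T(s)+(u-s)O(s)$ for $u\ge s$.

Cut a chain at its longest step $s$. The result is an arbitrary pair of chains with steps below $s$ and joint range at most $s$. Without the last condition, the pairs with heights in $[0,u]$ have mass $\mathcal T_s(u)^2$. Take the right derivative at $u=s$, as in (9). It shows that the pairs of joint range at most $s$ have mass $2T(s)O(s)$ modulo shifts. Inside $[0,k]$, with $k\ge s$, they therefore have mass $T(s)^2+2(k-s)T(s)O(s)$. Thus
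$$O(k)=1+\int_0^k2e^{-as}TO\,ds,\qquad T(k)=k+\int_0^ke^{-as}\big[T^2+2(k-s)TO\big]ds .$$
All terms are nonnegative. By induction, the partial sums are bounded by the solution of this system on its interval of existence. They therefore converge there, and by uniqueness their limit is that solution.

The variables $X=e^{-as}T$ and $Y=e^{-as}O$ obey
$$X'=X^2-aX+Y,\qquad Y'=(2X-a)Y,\qquad X(0)=0,\quad Y(0)=1.\tag{10}$$
This flow resembles Kosterlitz's flow for long-range Ising chains [14]. Differentiation shows that $X(a-X)/Y+\log Y$ is constant, so
$$X(a-X)=Y\log(1/Y).\tag{11}$$
The two sides have maxima $a^2/4$ and $1/e$. These are equal exactly at $a=a_c$.

(i) By (11), $X$ stays below a constant smaller than $a/2$. Then $Y$ decays exponentially, and $X\le(2/a)Y\log(1/Y)$ is integrable. Hence $O=\exp(2\int X)$ is bounded.

(ii) Now $Y$ can never equal $1/e$. So $Y>1/e$ and $X'\ge1/e-a^2/4>0$. The solution exists as long as $X$ is bounded, so $X(u_1)=2a$ for some $u_1$. Fix $K>10u_1$ with $e^{-a(K-u_1)}<1/2$.

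For heights in $[0,u]$, the constraints across a step longer than $u$ are void. Cutting at all such steps gives
$$\mathcal T_K(u)=T(u)\sum_{n\ge0}\Big[\frac{X(u)}a\big(1-e^{-a(K-u)}\big)\Big]^n .$$
The bracket vanishes at $0$ and exceeds $1$ at $u_1$. Take $u$ slightly below the first point where it equals $1$. Then $\mathcal T_K(u)$ is as large as we wish, and $\mathcal T_K(u')<\infty$ for some $u'>u$. By (9), $\sum_nO_n(K,u)<\infty$. ∎

In case (i) the path expansion converges, which yields Theorem 1. In case (ii), $\mathcal T_K(u)$ measures the response of the matrix with hopping cut off at scale $K$, and $e^{-aK}/a$ measures the omitted hopping. When their product is large, the omitted hopping sustains a positive density of small singular values. We prove this with characteristics, following the approach of von Soosten and Warzel [7]. A related transport equation for Brown measures appears in [15].

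*Conclusion* – At strong disorder, the non-Hermitian PLRBM has the disorder-driven transition and the algebraic localization proposed in [3]. Its critical line approaches $d/2$ as $c_*/W$, with $c_*$ fixed by the first integral (11). The theorems leave open windows of width $o(1/W)$ around the line and above $\alpha=d/2$. They do not address moderate $W$ or level statistics, and the optimal bound (7) is proved only for Gaussian hopping.

## Appendix A: Averaging over one site

We use three standard inequalities. Their constants do not depend on the dimension. Here $\xi$ is a vector of independent copies of $\xi_{xy}$, and $\|\cdot\|_2$ on matrices is the Hilbert–Schmidt norm.

- **Carbery–Wright [16].** A nonzero real polynomial $F$ of degree at most two in a log-concave random vector satisfies $\mathbb P(|F|\le\eta\|F\|_{L^2})\le C\eta^{1/2}$.
- **Hanson–Wright [17].** For $A\ge0$, $\mathbb P(\xi^*A\xi\le\frac12\mathrm{Tr}A)\le2\exp(-c\,\mathrm{Tr}A/\|A\|)$.
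- **Concentration.** A $1$-Lipschitz function of $(v,\xi)$ deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2}$. This follows from Gaussian concentration, since a uniform variable is a Lipschitz image of a Gaussian one.

Since $\mathbb E\xi_{xy}=\mathbb E\xi_{xy}^2=0$, a direct computation also gives
$$c\|A\|_2^2\le\mathbb E|\xi^*A\xi-\mathrm{Tr}A|^2\le C\|A\|_2^2.\tag{A1}$$

In Appendices A–C, $S$ may also stand for a truncated profile $(S_x-h)_+$, with $J_{xy}=S_{x-y}^{1/2}\xi_{xy}$. Throughout, $\varepsilon$ is small.

### Determinants

Restrict $M$ to $U\subset\Lambda$. Write $\mathbf p=(p,q)$, and $\boldsymbol\omega=(\omega,\omega)$. Expansion in the diagonal entries gives
$$\Delta_U(\mathbf p):=\det\mathcal R^{-1}=\sum_{|I|=|I'|}p^Iq^{I'}\,|\det M_{U\setminus I,\,U\setminus I'}|^2,\tag{A2}$$
where $p^I=\prod_{x\in I}p_x$. All coefficients are nonnegative, and
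$$\partial_{p_x}\Delta=P_{xx}\Delta,\qquad\partial_{q_y}\Delta=Q_{yy}\Delta,\qquad\partial_{p_x}\partial_{q_y}\Delta=(P_{xx}Q_{yy}+|B_{yx}|^2)\Delta.\tag{A3}$$
For $\mathbf p'\ge0$ put $\mathcal N=\mathrm{Tr}\,p'P+\mathrm{Tr}\,q'Q+\|q'^{1/2}Bp'^{1/2}\|_2^2$. Then
$$1+\mathcal N\le\frac{\Delta_U(\mathbf p+\mathbf p')}{\Delta_U(\mathbf p)}\le e^{\mathcal N}.\tag{A4}$$
The lower bound follows from (A2) and (A3). For the upper bound, let $P',Q',B'$ be the blocks of $\mathbf p'^{1/2}\mathcal R\,\mathbf p'^{1/2}$, as in (3). The ratio equals $\det(1+P')\det(1+Q'+B'(1+P')^{-1}B'^*)$, and $\det(1+A)\le e^{\mathrm{Tr}A}$ for $A\ge0$.

Fix $x\in U$. Put $U'=U\setminus\{x\}$ and $\mathbf j=(J_{yx})_{y\in U'}$, and let $P,Q,B$ now refer to $U'$. The Schur formula gives
$$\Delta_U=\Delta_{U'}\big(|v_x-\Sigma|^2+\hat p\hat q\big),\tag{A5}$$
$$\Sigma=z+\mathbf j^*B\mathbf j,\qquad\hat p=p_x+\mathbf j^*Q\mathbf j,\qquad\hat q=q_x+\mathbf j^*P\mathbf j .$$
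Let $\mathbb E_x$ average over $v_x$ and $\mathbf j$. Since $\partial_{p_x}\Delta_U=\hat q\Delta_{U'}$,
$$\mathbb E_x\,\partial_{p_x}\Delta_U=q_x\Delta_{U'}+\sum_{y\in U'}S_{y-x}\,\partial_{p_y}\Delta_{U'}.\tag{A6}$$

Let $\mathsf S=\mathrm{diag}(S_{y-x})_{y\in U'}$ and $\tilde P=\mathsf S^{1/2}P\mathsf S^{1/2}$, and define $\tilde Q,\tilde B$ likewise. Put $\mathbf S_x^t=(e^t\mathsf S,e^{-t}\mathsf S)$. For $\mathbf p'=\mu\mathbf S_x^t$, the quantity in (A4), applied in $U'$, is
$$\mathcal N=\mu e^t\,\mathrm{Tr}\tilde P+\mu e^{-t}\,\mathrm{Tr}\tilde Q+\mu^2\|\tilde B\|_2^2.\tag{A7}$$

### The upper bound

Let $\ell$ be an auxiliary random variable, equal to a large absolute constant plus an exponential variable of mean $4$. Its expectation is denoted by $\mathbf E$.

**Lemma 2.** *Let $f=f_0+\mathbf j^*F\mathbf j$, where $f_0\ge0$ and $F\ge0$ depend only on the entries in $U'$. For every $z\in\mathbb C$,*
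$$\mathbb E_x\frac{f}{\Delta_U(\mathbf p)}\le\varrho e^{2\varepsilon}\,(\mathbb E_xf)\;\mathbf E\int_{\mathbb R}\frac{\mathbf 1\{e^{-t}p_x\le e^\ell,\ e^tq_x\le e^\ell\}}{\Delta_{U'}(\mathbf p+\varepsilon e^{-\ell}\mathbf S_x^t)}\,dt .$$

*Proof.* Put $\chi_t=\max(e^{-t}\hat p,\,e^t\hat q,\,|\Sigma|)$ and $\varphi(\chi)=\min(1,25/\chi^2)$. We first show that
$$\mathbb E_{v_x}\frac1{|v_x-\Sigma|^2+\hat p\hat q}\le\varrho\int\varphi(\chi_t)\,dt.\tag{A8}$$
Let $\chi_*=\max(\sqrt{\hat p\hat q},|\Sigma|)$. For $\chi\ge\chi_*$, the set $\{t:\chi_t\le\chi\}$ has length $\log(\chi^2/\hat p\hat q)$.

- If $\chi_*\le3$, rearrangement bounds the left side of (A8) by $\varrho\log(1+2/\hat p\hat q)\le\varrho\log(25/\hat p\hat q)$.
- If $\chi_*>3$, the left side is at most $4/\chi_*^2\le2\varrho\,\varphi(e\chi_*)$.

In both cases (A8) follows.

Next put $\bar\chi_t=e^{-t}\mathbb E_x\hat p+e^t\mathbb E_x\hat q+\|\tilde B\|_2$. By (A1), one of the quadratic polynomials $e^{-t}\hat p$, $e^t\hat q$, $\mathrm{Re}\,\Sigma$, $\mathrm{Im}\,\Sigma$ has $L^2$ norm at least $c\bar\chi_t$. Carbery–Wright gives $\mathbb P_x(\chi_t\le\chi)\le C(\chi/\bar\chi_t)^{1/2}$. Hence $\mathbb E_x\varphi(\chi_t)^2\le C\bar\chi_t^{-1/2}$.

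Also $\mathbb E_xf^2\le C(\mathbb E_xf)^2$ by (A1). Cauchy–Schwarz and $\varphi\le1$ now give
$$\mathbb E_x[f\varphi(\chi_t)]\le(\mathbb E_xf)\min(1,C\bar\chi_t^{-1/4})\le(\mathbb E_xf)\,\mathbf E\,\mathbf 1\{\bar\chi_t\le e^\ell\}.$$
Suppose $\bar\chi_t\le e^\ell$. Then the indicator in the lemma equals one, and (A7) with $\mu=\varepsilon e^{-\ell}$ is at most $2\varepsilon$. By (A4),
$$\Delta_{U'}(\mathbf p)^{-1}\le e^{2\varepsilon}\Delta_{U'}(\mathbf p+\mu\mathbf S_x^t)^{-1}.$$
Combining this with (A5) and (A8) proves the lemma. ∎

## Appendix B: Summation over paths and localization

For $0<\omega<1$ put $\kappa(x)=-\log\max(\varepsilon S_x,\omega^2)$. Let $\gamma=(y_0,\dots,y_n)$ be a self-avoiding path, and let $S_\gamma=\prod_iS_{y_i-y_{i-1}}$. Take independent copies $\ell_0,\dots,\ell_n$ of $\ell$. Let $\mathcal V(\gamma)$ be the volume of the set of $(t_1,\dots,t_n)$ satisfying, with $t_0=0$,
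$$|t_i-t_j|\le\kappa(y_i-y_j)+\ell_i+\ell_j\qquad(i<j).\tag{B1}$$
For $n=0$ the volume is $1$. Define
$$w_n(x)=(\varrho e^{2\varepsilon})^n\sum_{\substack{\gamma:0\to x\\ n\text{ steps}}}S_\gamma\,\mathbf E\big[(1+\varepsilon\ell_0)(1+\varepsilon\ell_n)\mathcal V(\gamma)\big],$$
$$\Theta=\Big(\log\omega^{-2}+\frac2\varepsilon\Big)\sum_{n\ge0}w_n .$$

**Lemma 3.** *For every $U$ and $z$, at $\mathbf p=\boldsymbol\omega$,*
$$\mathbb EP_{xx},\ \mathbb EQ_{xx}\le\omega\|\Theta\|_1,\qquad\mathbb E|B_{yx}|^2\le\Theta(y-x)+\omega^2\|\Theta\|_1^2.\tag{B2}$$

*Proof.* For deterministic $\mathbf p\ge\boldsymbol\omega$ define
$$\Phi_{U,x}(\mathbf p)=\frac1\omega\,\mathbb E\frac{\partial_{p_x}\Delta_U(\boldsymbol\omega)}{\Delta_U(\mathbf p)},\qquad\Psi_U(\mathbf p)=\mathbb E\frac{\Delta_U(\boldsymbol\omega)}{\Delta_U(\mathbf p)}\le1.\tag{B3}$$
Lemma 2 and (A6) give
$$\Phi_{U,x}(\mathbf p)\le\varrho e^{2\varepsilon}\,\mathbf E\int\mathbf 1\{e^{-t}p_x,\,e^tq_x\le e^\ell\}\Big[\Psi_{U'}+\sum_{y\in U'}S_{y-x}\Phi_{U',y}\Big](\mathbf p+\varepsilon e^{-\ell}\mathbf S_x^t)\,dt .$$
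Iterate from $\mathbf p=\boldsymbol\omega$ until the sites are exhausted. This produces a sum over self-avoiding paths, each ending in a factor $\Psi\le1$.

When the path reaches $y_j$,
$$p_{y_j}=\omega+\varepsilon\sum_{i<j}e^{t_i-\ell_i}S_{y_j-y_i},$$
and $q_{y_j}$ is the same with $-t_i$ in place of $t_i$. The indicators therefore imply $|t_j|\le\log(1/\omega)+\ell_j$ and (B1). In particular, $t_0$ ranges over a length at most $(\log\omega^{-2}+2/\varepsilon)(1+\varepsilon\ell_0)$. This proves the bound for $P$. Replacing $M$ by $M^*$ gives the bound for $Q$.

For $B$, use (A3) and the numerator $f=\partial_{p_x}\partial_{q_y}\Delta_U(\boldsymbol\omega)$. If $x=y$, then $f=\Delta_{U'}(\boldsymbol\omega)$. Otherwise $f$ is a constant plus a Hermitian form in $\mathbf j$. It is nonnegative for every $\mathbf j$ by (A2), so Lemma 2 applies.

Differentiate (A6) in $q_y$ and iterate as before. Paths that reach $y$ contribute at most $\Theta(y-x)$. Every other path ends in a term bounded by $\omega\,\mathbb EQ_{yy}$ in a smaller set, hence by $\omega^2\|\Theta\|_1$. The total weight of these paths is at most $\|\Theta\|_1$. ∎

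### Convergence of the sum

Define
$$\Gamma(x)=\frac{2\varrho e^{2\varepsilon}}\varepsilon\,S_x\Big(1+\varepsilon\log\frac1{\varepsilon S_x}\Big),$$
which is increasing in $S_x$ and vanishes with it.

Cut a path at one step. Discard all conditions linking the two pieces, except (B1) for the endpoints of that step. The relative height of the pieces then ranges over a length
$$2(\kappa+\ell+\ell')\le\frac2\varepsilon(1+\varepsilon\kappa)(1+\varepsilon\ell)(1+\varepsilon\ell').$$
It follows that $\|w_{n+n'+1}\|_1\le\|w_n\|_1\|\Gamma\|_1\|w_{n'}\|_1$. Hence the condition
$$\|\Gamma\|_1\|w_{n_0}\|_1\le0.9\quad\text{for some }n_0\tag{B4}$$
implies $\|w_n\|_1\le C\vartheta^n$. The constants $C$ and $\vartheta<1$ depend only on $n_0$ and an upper bound for $\|\Gamma\|_1$.

An $n$-step path to $x$ has a step of length at least $|x|/n$. Cutting there shows, under (B4), that
$$w_n(x)\le Cn\vartheta^n\sup_{|x'|\ge|x|/n}\Gamma(x')\qquad(n\ge1).\tag{B5}$$

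Now consider any sequence with $\varepsilon\to0$, $a\to a_0\in(0,\infty)$ and arbitrary $L$, in one of two settings. Chain masses are evaluated at $a_0$.

- **(F)** The profile is the full one and $\omega$ is arbitrary. Put $K=u=\infty$.
- **(T)** We have $a_0<a_c$, and $u,K$ come from Lemma 1(ii). The profile is $(S_x-e^{-K/\varepsilon})_+$ and $\omega=e^{-u/(2\varepsilon)}$.

We claim that for each fixed $n$,
$$\limsup\|w_n\|_1\le O_n(K,u),\qquad\limsup\|\Gamma\|_1\le\frac2{a_0}+\frac2{a_0^2}.\tag{B6}$$
For the full profile, $\varepsilon\log(1/\varepsilon S_x)=(1+a\varepsilon)s(x)+o(1)$. Together with (2), this gives the second bound.

For the first bound, let $s_i$ be the scales of the steps. The distance $|y_i-y_j|$ is at most $n$ times the longest step between the two sites. Therefore
$$\varepsilon\kappa(y_i-y_j)\le\min\big(u,(1+a\varepsilon)s_{ij}\big)+o(1).$$
In (T) this uses $\max(\varepsilon(S_x-e^{-K/\varepsilon})_+,\omega^2)\ge\varepsilon S_x/2$, and the limit in (2) is restricted to $s<K$.

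Rescale the heights by $\varepsilon$. The rescaled volume is bounded by a polynomial in the $s_i$ and $\varepsilon\ell_i$, and it is continuous in the right sides of its constraints. The limit (2) and the exponential tails now give (B6).

By Lemma 1, $O_n(K,u)\to0$ in setting (T). So (B4) eventually holds with a fixed $n_0$. Since $\Gamma(x)\le C(1+|x|)^{-d}$, we obtain
$$\|\Theta\|_1\le C/\varepsilon,\qquad\Theta(x)\le C\varepsilon^{-1}(1+|x|)^{-d}\qquad\text{in setting (T)}.\tag{B7}$$

### Proof of Theorem 1

The hypothesis says that $a\ge a_1$ for some $a_1>a_c$.

For $a\in[a_1,3]$, use (B6) in setting (F) and Lemma 1(i). Since $O_n$ decreases with $a$, a single $n_0$ gives (B4) for all small $\varepsilon$, uniformly in $a$, $L$ and $\omega$.

For $a\ge3$, monotonicity gives $\|\Gamma\|_1\le8/9+o(1)$. Also $\|w_0\|_1=1+o(1)$, so (B4) holds with $n_0=0$.

Fix $W$ and $\alpha$. By (B5), uniformly in $L$ and $\omega$,
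$$\sum_nw_n(x)\le C\,\frac{\log(2+|x|)}{(1+|x|)^{2\alpha}}.\tag{B8}$$

Fix a realization and an eigenvalue $\lambda$ of $H/W$. The singular value decomposition gives $\|B-M^{-1}\|\le\omega^2\|M^{-1}\|^3$. Thus $(\lambda-z)B=\Pi_\lambda+O(1/R)$ on the annulus $R\omega<|z-\lambda|<1/R$, for large $R$. Integrate over these annuli, and let $\omega\to0$ and then $R\to\infty$. This gives
$$\pi\sum_{\lambda\in A}|\Pi_\lambda(y,x)|^2\le\liminf_{\omega\to0}\frac1{\log\omega^{-2}}\int_A|B_{yx}|^2\,d^2z .$$
Fatou's lemma, (B2) and (B8) prove (5), after rescaling by $W$.

For unit right and left eigenvectors, $|\Pi_\lambda(x,y)|\ge|\psi^R(x)||\psi^L(y)|$. Therefore
$$\min_y\sum_{x:|x-y|>R}|\psi^R(x)|^2\le\sum_{x,y:|x-y|>R}|\Pi_\lambda(x,y)|^2,$$
and likewise for $\psi^L$. The kernel in (5) is summable because $2\alpha>d$. Also $\mathbb E\sum|\lambda|^2\le\mathbb E\|H\|_2^2\le CN$, so a large disc $A$ contains all but a small expected fraction of the eigenvalues. Markov's inequality gives the last assertion. ∎

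## Appendix C: The matching lower bound

**Proposition 4.** *In setting (T), suppose that $\varepsilon\log N\to\infty$ and $z\in(1-r/2)\mathsf D$. Then, for $U=\Lambda$ and $\mathbf p=\boldsymbol\omega$,*
$$\liminf\frac{\varepsilon}{\varrho\,\omega}\,\mathbb EP_{00}\ge\mathcal T_K(u).$$

*Proof.* Put $\mu=\varepsilon^{-5/4}$ and $r'=r/4$. In Steps 1 and 2 we fix $U$, $x\in U$, $t$ and a deterministic $\mathbf p\ge\boldsymbol\omega$. All estimates are uniform in these choices.

Let $\mathcal N$ be given by (A7). On the event $\mathcal N\le\varepsilon^{-1/8}$,
$$e^t\,\mathrm{Tr}\tilde P+e^{-t}\,\mathrm{Tr}\tilde Q\le\varepsilon^{9/8},\qquad\|\tilde B\|_2\le\varepsilon^{9/8}.\tag{C1}$$
Split this event into $\mathcal G$, where $|\mathrm{Tr}\tilde B|\le r'/2$, and the remainder $\mathcal B$.

*Step 1: the event $\mathcal B$ is negligible.* We show that
$$\mathbb P(\mathcal B)\le C\exp(-c\,\varepsilon^{-9/8}).\tag{C2}$$
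By (A2), $\Delta_{U'}=\|\Xi(v)\|^2$, where $\Xi$ is a vector of polynomials that are affine in each $v_y$. Letting $v_y\to\infty$ in (A5) shows that $\|\partial_I\Xi\|^2=\Delta_{U'\setminus I}$. The same formula gives $\mathbb E_{v_y}\Delta_{U'}^{-1/2}\le C\Delta_{U'\setminus y}^{-1/2}$. Averaging successively over the sites of $I$, we get $\mathbb E(\|\partial_I\Xi\|/\|\Xi\|)\le C^{|I|}$.

Let $\Delta^\zeta$ be $\Delta_{U'}$ after the shift $v_y\mapsto v_y+\zeta S_{y-x}$. Taylor expansion of $\Xi$ gives
$$\mathbb E\big(\Delta^\zeta/\Delta_{U'}\big)^{1/2}\le\prod_y(1+C|\zeta|S_y)\le e^{C|\zeta|\varepsilon}.\tag{C3}$$
On the other hand, $\Delta^\zeta/\Delta_{U'}=\det(1+A)$, where
$$A=\mathrm i\begin{pmatrix}0&\zeta\\\bar\zeta&0\end{pmatrix}\begin{pmatrix}e^t\tilde P&-\mathrm i\tilde B^*\\-\mathrm i\tilde B&e^{-t}\tilde Q\end{pmatrix},\qquad\mathrm{Tr}A=2\,\mathrm{Re}(\zeta\,\mathrm{Tr}\tilde B).$$
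Take $\zeta\in\frac14\varepsilon^{-9/8}\{\pm1,\pm\mathrm i\}$. Under (C1) we have $\|A\|_2\le1/2$, so $\log\det(1+A)\ge\mathrm{Tr}A-1$. On $\mathcal B$, one of the four choices has $\mathrm{Tr}A\ge c\,\varepsilon^{-9/8}$. Markov's inequality and (C3) prove (C2).

*Step 2: the reverse recursion.* If $|\mathbf j^*B\mathbf j|\le r'$, the disc of radius $r'$ about $\Sigma$ lies in $\mathsf D$. Then
$$\mathbb E_{v_x}\frac1{|v_x-\Sigma|^2+\hat p\hat q}\ge\varrho\log\Big(1+\frac{r'^2}{\hat p\hat q}\Big)\ge\varrho\int\mathbf 1\{e^{-t}\hat p,\ e^t\hat q\le r'\}\,dt .$$
Restrict $t$ to $I_x=\{t:\mu e^{-t}p_x\le1,\ \mu e^tq_x\le1\}$. This interval has length at most $u/\varepsilon$.

For $t\in I_x$, on $\mathcal G$, the three conditions $e^{-t}\hat p,\ e^t\hat q,\ |\mathbf j^*B\mathbf j|\le r'$ hold with conditional probability $1-o(1)$. This follows from (C1), (A1) and Markov's inequality. Let $f=\partial_{p_x}\Delta_U(\boldsymbol\omega)$. Since $\mathbb E_xf^2\le C(\mathbb E_xf)^2$, we obtain
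$$\Phi_{U,x}(\mathbf p)\ge(1-o(1))\varrho\int_{I_x}\mathbb E[Z\mathbf 1_{\mathcal G}]\,dt,\qquad Z=\frac{\mathbb E_xf}{\omega\,\Delta_{U'}(\mathbf p)} .$$

By (A6), $Z\le1+\omega^{-1}\sum_yS_{y-x}P_{yy}(\boldsymbol\omega)$. Thus $Z\le Ce^{u/\varepsilon}$, and $\mathbb EZ\le C$ by (B2) and (B7). The lower bound in (A4) gives
$$\mathbf 1_{\mathcal G}\ge\frac{\Delta_{U'}(\mathbf p)}{\Delta_{U'}(\mathbf p+\mu\mathbf S_x^t)}-\varepsilon^{1/8}-\mathbf 1_{\mathcal B}.$$
Using (C2) and (A6), we conclude that
$$\Phi_{U,x}(\mathbf p)\ge(1-o(1))\varrho\int_{I_x}\Big[\Psi_{U'}+\sum_{y\in U'}S_{y-x}\Phi_{U',y}\Big](\mathbf p+\mu\mathbf S_x^t)\,dt-o(1/\varepsilon).\tag{C4}$$

*Step 3: summation.* Iterate (C4) a fixed number of times, starting from $\Phi_{\Lambda,0}(\boldsymbol\omega)=\mathbb EP_{00}/\omega$. Drop the remaining terms $\Phi\ge0$. The total error is still $o(1/\varepsilon)$, because $\|S\|_1u/\varepsilon\le C$.

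Fix $\delta>0$. Keep only paths whose step scales lie in $[\delta,K-\delta]$ and differ pairwise by at least $\delta$. Keep only heights with
$$\varepsilon|t_i|\le u/2-\delta,\qquad\varepsilon|t_i-t_j|\le s_{ij}-\delta.\tag{C5}$$
For small $\varepsilon$, $|y_i-y_j|$ is at least half the longest step between the two sites. These paths are therefore self-avoiding, and (C5) implies all the conditions $t_j\in I_{y_j}$.

The final factor of a path $\gamma$ is $\Psi_{\Lambda\setminus\gamma}(\boldsymbol\omega+\mu\sum_i\mathbf S_{y_i}^{t_i})$. By (A4), (B2) and (B7),
$$1-\Psi\le C\mu\omega\sum_ie^{|t_i|}+\mu^2\sum_{i,j}e^{t_i-t_j}\sum_{x,y}S_{x-y_i}S_{y-y_j}\,\mathbb E|B_{yx}|^2,$$
where $B$ is taken in $\Lambda\setminus\gamma$ at $\boldsymbol\omega$. There are three kinds of terms.

- The first sum is $O(\mu e^{-\delta/\varepsilon})$.
- For $i\ne j$, (B2) and (B7) bound the inner sum by $\varepsilon^{-C}(|y_i-y_j|^{-d}+\omega^2)$. By (C5), these terms are $O(\varepsilon^{-C}e^{-\delta/\varepsilon})$.
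- For $i=j$, use $2S_xS_y\le S_x^2+S_y^2$, $B^*B\le P/\omega$ and $BB^*\le Q/\omega$. Each term is at most $\mu^2\|S\|_2^2\|\Theta\|_1\le C\varepsilon^{1/2}$.

So $\Psi\to1$ uniformly on the retained set. Rescale the heights by $\varepsilon$ and apply (2). Then $\varepsilon/\varrho$ times the retained sum converges to the mass of the corresponding chains. Let $\delta\to0$, and then let the number of iterations tend to infinity. This mass increases to $\mathcal T_K(u)$. ∎

## Appendix D: Large scales and delocalization

By compactness, it suffices to prove Theorem 2 for small $\varepsilon$ and for $a$ near a given $a_0\in(0,a_c)$. Take $u,K$ from Lemma 1(ii), and put $\omega_0=e^{-u/(2\varepsilon)}$. From now on $S$ is the full profile, $p=q=\omega$, and $L$ is large depending on $\varepsilon$.

### Restoring the long-range hopping

Consider the profiles $(S_x-h)_+$, parametrized by the removed variance $\theta=\sum_x\min(S_x,h)$. The full model is $\theta=0$. Let $\theta_0$ correspond to $h=e^{-K/\varepsilon}$. By (2), $\varrho\theta_0/\varepsilon\to e^{-a_0K}/a_0$.

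By translation invariance and $\mathrm{Tr}P=\mathrm{Tr}Q$, we may define
$$m(\theta,z,\omega)=\mathbb EP_{xx}=\mathbb EQ_{xx},\qquad g(\theta,z,\omega)=\mathbb EB_{xx}.$$
The Schur formula gives $|B_{xx}|\le|v_x-\Sigma|^{-1}$, so $|g|\le C_0$ for an absolute constant. Proposition 4 and Lemma 1(ii) give
$$m(\theta_0,z,\omega_0)\ge10\,\omega_0/\theta_0\qquad\text{for }z\in(1-r/2)\mathsf D.\tag{D1}$$

Let $\mathcal A=\{x:S_x>h\}$ and $n_\theta=|\mathcal A|$. The $\theta$-derivative of the profile is $-\mathbf 1_{\mathcal A}/n_\theta$. For $\theta\le\theta_0$ and small $\varepsilon$,
$$n_\theta\ge n_{\theta_0}=e^{(K+o(1))/\varepsilon},\qquad n_\theta\ge\min(N-1,\theta^{-40}).\tag{D2}$$
The second bound follows from the first when $\theta\ge\varepsilon^5$. Suppose $\theta<\varepsilon^5$ and $n_\theta<N-1$. The nearest nonzero point outside $\mathcal A$ has $|x|^d\le Cn_\theta$. So $\theta\ge hn_\theta\ge c\,\varepsilon^2n_\theta^{-a\varepsilon}$, and hence $n_\theta\ge\theta^{-1/(2a\varepsilon)}\ge\theta^{-40}$.

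Let $\mathcal S$ be the matrix that is diagonal in the sites, with $2\times2$ blocks
$$\mathcal S_x=\frac1{n_\theta}\sum_{y\in x+\mathcal A}\begin{pmatrix}Q_{yy}&-\mathrm iB_{yy}\\-\mathrm i\overline{B_{yy}}&P_{yy}\end{pmatrix}.$$
Each entry has the form $\mathrm{Tr}\,E\mathcal R$ with $\|E\|_2=n_\theta^{-1/2}$. Since $\|\mathcal R\|\le1/\omega$, it is a Lipschitz function of $(v,\xi)$ with constant $C\omega^{-2}n_\theta^{-1/2}$. Likewise $\hat m=N^{-1}\mathrm{Tr}P$ has Lipschitz constant $C\omega^{-2}N^{-1/2}$.

Differentiate $m=\mathbb E\,\mathrm{Tr}\mathcal R/(2N)$ in $\theta$. To the real and imaginary parts $\zeta$ of each $\xi_{xy}$, apply
$$\mathbb E[\zeta F(\zeta)]=\mathbb E\zeta^2\;\mathbb EF'(\zeta)+O(\|F''\|_\infty).$$
The main terms add up to $\mathbb E\,\mathrm{Tr}\,\mathcal R\mathcal S\mathcal R/(2N)$. Third derivatives of $\mathrm{Tr}\mathcal R$ in one matrix entry are $O(\omega^{-4})$. The remainders therefore add up to at most
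$$C\omega^{-4}n_\theta^{-1}\sum_{x\in\mathcal A}S_x^{1/2}\le C\omega^{-4}n_\theta^{-1/2}.$$
Moreover, $(m\partial_\omega+g\partial_z+\bar g\partial_{\bar z})\mathcal R=-\mathcal R(\mathbb E\mathcal S)\mathcal R$. Concentration of $\mathcal S_x$ now shows that along the characteristics
$$\frac{d\omega}{d\theta}=m,\quad\frac{dz}{d\theta}=g,\qquad\text{one has}\qquad\Big|\frac{dm}{d\theta}\Big|\le C\omega^{-4}n_\theta^{-1/2}.\tag{D3}$$
This holds apart from finitely many values of $\theta$, at which $m$ is continuous.

Put $\theta_1=N^{-1/7}$ and $\beta=\omega_0/(\theta_0+\theta_1)\in[\omega_0,1]$. We call the line $\omega=\beta(\theta+\theta_1)$ the *barrier*. On any curve lying on or above it, (D2) gives
$$C\int\omega^{-4}n_\theta^{-1/2}\,d\theta\le C'\beta^{-4}\big(N^{-1/14}+n_{\theta_0}^{-1/4}\big)\le\beta.\tag{D4}$$
The last inequality uses $K>10u$.

Let $\mathsf D_\theta=(1-r/2-C_0(\theta_0-\theta))\mathsf D$. Characteristics remain in these squares as $\theta$ increases. For small $\varepsilon$, all of them contain $\mathsf D'=(1-2r/3)\mathsf D$.

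**Lemma 5.** *For $0\le\theta\le\theta_0$ and $z\in\mathsf D_\theta$, we have $m(\theta,z,\beta(\theta+\theta_1))>2\beta$.*

*Proof.* This holds at $\theta_0$ by (D1). If it fails somewhere, take the largest such $\theta$. At that time there is a point of the barrier with $m=2\beta$.

Follow the characteristic from this point up to $\theta_0$. It cannot fall below the barrier, because $d\omega/d\theta\ge2\beta$ there. By (D3) and (D4), $m\le3\beta$ along it. It therefore ends at some $\omega\in[\omega_0,3\omega_0]$.

But $\omega m$ is increasing in $\omega$. So (D1) gives $m\ge10\beta/3$ at the endpoint, a contradiction. ∎

### Proof of (6)

Now fix $\varepsilon$ and $a$, and allow constants to depend on them. Since $H^*$ has the same law as $H$, it suffices to treat right eigenvectors.

Let $\psi$ be a unit right eigenvector of $H/W$ with eigenvalue within $\omega$ of $z$. Cauchy–Schwarz gives
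$$|\psi(x)|^2\le\big[(M^*M+\omega^2)^{-1}\big]_{xx}\,\big(\|M\psi\|^2+\omega^2\big)\le2\omega\,Q_{xx}.\tag{D5}$$

Take $\theta=0$, $\omega=\beta\theta_1$ and $z\in\mathsf D'$. Lemma 5 and concentration give $\hat m\ge3\beta/2$ with overwhelming probability. By interlacing, deleting a site $x$ changes $\mathrm{Tr}P$ by at most $C/\omega$. The resulting matrix $P^{(x)}$ therefore has trace at least $\beta N$.

Let $S_*=\min_{y\ne0}S_y\ge cN^{-1-a\varepsilon}$. The ordered eigenvalues of $\tilde P=\mathsf S^{1/2}P^{(x)}\mathsf S^{1/2}$ dominate those of $S_*P^{(x)}$, which are at most $S_*/\omega$. Apply Hanson–Wright to the spectral truncation $\min(\tilde P,S_*/\omega)$. It gives $\hat q\ge\beta NS_*/2$ with overwhelming probability.

By (A5), $Q_{xx}\le1/\hat q\le CN^{a\varepsilon}$. Take a union bound over $x$ and over an $\omega$-net of $z$. Then (D5) gives $\|\psi\|_\infty^2\le CN^{-1/7+a\varepsilon}\le N^{-1/8}$. ∎

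### Proof of (7)

Let the hopping be Gaussian and let $\delta>0$ be small. Realize the matrices with independent Brownian increments as $\theta$ decreases from $\theta_0$ to $0$. Along an adapted differentiable curve $(z_\theta,\omega_\theta)$, with dots denoting $d/d\theta$, put
$$\mathcal E=\mathcal S-\begin{pmatrix}\dot\omega&-\mathrm i\dot z\\-\mathrm i\dot{\bar z}&\dot\omega\end{pmatrix}.$$
By Itô's formula, $\mathcal R$ has drift $-\mathcal R\mathcal E\mathcal R$ per unit decrease of $\theta$. The identity $\mathcal R\mathcal R^*=\mathcal R^*\mathcal R=\omega^{-1}\mathrm{diag}(P,Q)$ gives the following bounds, up to constants.

| Quantity | Drift | Rate of quadratic variation |
|---|---|---|
| $Q_{xx}$ | $\Vert\mathcal E\Vert\,Q_{xx}/\omega$ | $Q_{xx}^2/(n_\theta\omega^2)$ |
| $\hat m$ | $\Vert\mathcal E\Vert\,\hat m/\omega$ | $\hat m/(n_\theta N\omega^3)$ |

*Step 1: down to $\theta_2=N^{-1/8}$.* Put $\omega_2=\beta(\theta_2+\theta_1)$. Take $z\in\mathsf D'$ and $\omega\in[\omega_2,1]$ at time $\theta_2$. By Lemma 5, the deterministic characteristic (D3) through this point stays above the barrier up to $\theta_0$. There $Q_{xx}\le1/\omega_0$.

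Along this curve $\mathcal E=\mathcal S-\mathbb E\mathcal S$. By concentration, $\|\mathcal E\|$ has $L^k$ norm at most $C_k\sqrt{\log N}\,\omega^{-2}n_\theta^{-1/2}$ for every $k$. Use the table, the bound $Q_{xx}\le1/\omega$, (D4) and the Burkholder inequality. They show that $Q_{xx}$ at time $\theta_2$ has $L^k$ norm at most $C_k\sqrt{\log N}$.

Lemma 5 and concentration also give $\hat m\ge1.9\beta$ at $\omega_2$. Take a union bound over a polynomially fine net. Recall that $\omega Q_{xx}$ increases with $\omega$, while $\hat m/\omega$ decreases. With overwhelming probability, at time $\theta_2$ and for all $x$ and $z\in\mathsf D'$,
$$Q_{xx}\le N^\delta\quad\text{if }\omega\ge\frac{\beta\theta_2}3,\qquad\qquad\hat m\ge\frac{3\omega}{2\theta_2}\quad\text{if }\omega\le\beta\theta_2.\tag{D6}$$

*Step 2: random characteristics.* For $\theta\le\theta_2$ we have $n_\theta=N-1$ by (D2). Use the curves
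$$\dot\omega=\hat m,\qquad\dot z=N^{-1}\mathrm{Tr}B,$$
for which $\|\mathcal E\|\le C/(N\omega)$. Put $\eta=N^{-1+\delta}$. Start at time $\theta_2$ from a deterministic point of $\mathsf D'\times[\eta,1]$. Stop when $\omega=\eta$ or $\theta=0$.

Since $\hat m\,d\theta=d\omega$, the total drift of $\hat m$ is $O(1/N\eta)$, and its total quadratic variation is $O((N\eta)^{-2})$. As long as $\hat m\ge\beta/4$, the total drift and quadratic variation of $\log Q_{xx}$ are $O(1/N\eta)$. By the exponential martingale inequality, the following hold outside an event of probability $CNe^{-cN^\delta}$:

- $\hat m$ stays within $N^{-\delta/2}$ of its initial value;
- if that value is at least $\beta/3$, every $Q_{xx}$ changes by at most a factor $2$.

Call such a starting point *good*. By Fubini's theorem and Markov's inequality, with overwhelming probability the other starting points have volume at most $N^{-D}$, for any fixed $D$.

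*Step 3: covering the endpoints.* Let $\mathcal Z=(1-r)\mathsf D\times[\eta,\beta\theta_1]$. From any point of $\mathcal Z$ at $\theta=0$, solve the same ordinary differential equation pathwise up to $\theta_2$.

Since $\hat m\le1/\omega$, the solution keeps $\omega\le1$. Since $|\dot z|^2\le\hat m/\omega$, it moves $z$ by at most $(\theta_2\log N)^{1/2}$. So every point of $\mathcal Z$ is the endpoint of a curve from Step 2.

The derivative of the vector field is $O(\hat m/\omega)$, and its integral along a curve is $O(\log N)$. The flow thus has Jacobian at most $N^C$. It follows that the endpoints of good curves are $N^{-10}$-dense in $\mathcal Z$. On $\mathcal Z$, both $\hat m$ and $Q_{xx}$ are $CN^2$-Lipschitz in $(z,\omega)$.

Consider a good endpoint, and denote starting values by primes. Then
$$\hat m'=\hat m+o(1),\qquad\omega'=\theta_2(\hat m+o(1)).$$
If $\hat m\in[0.4\beta,0.6\beta]$, then (D6) gives $\hat m'\ge\frac32\hat m-o(1)$, which is impossible. By density, $\hat m\ne\beta/2$ everywhere on $\mathcal Z$. The set $\mathcal Z$ is connected, and $\hat m\ge3\beta/2$ at $(0,\beta\theta_1)$. Hence $\hat m>\beta/2$ throughout $\mathcal Z$.

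Every good curve ending in $\mathcal Z$ therefore has $\hat m'\ge\beta/3$ and $\omega'\ge\beta\theta_2/3$. By (D6), $Q_{xx}\le2N^\delta$ at its endpoint. By density, $Q_{xx}\le3N^\delta$ on all of $\mathcal Z$. Now (D5) with $\omega=\eta$ gives $\|\psi\|_\infty^2\le6N^{-1+2\delta}$. Since $\delta$ is arbitrary, (7) follows. ∎

### The number of bulk eigenvalues

Let $f(t)=(|t|-1+2r)_+$, so that $\mathbb Ef(\mathrm{Re}\,v_x)=2r^2$. In a Schur basis, the real parts of the eigenvalues of $H/W$ are the diagonal entries of $\mathrm{Re}\,V+J$. Convexity and the Hoffman–Wielandt inequality give
$$\frac1N\,\mathbb E\sum_\lambda f(\mathrm{Re}\,\lambda)\le\frac1N\,\mathbb E\,\mathrm{Tr}f(\mathrm{Re}\,V+J)\le2r^2+\|S\|_1^{1/2}.$$
For small $\varepsilon$, the expected fraction with $|\mathrm{Re}\,\lambda|>1-r$ is therefore at most $3r$. The same argument with $\mathrm{Im}\,V$ bounds the fraction with $|\mathrm{Im}\,\lambda|>1-r$ by $2r$. This completes the proof of Theorem 2. ∎
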